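# A SHORT PROOF OF THE BIAS EXPANSION FOR DOMAIN SPLITTING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the theorem of Müller and Zhao (1999) on the bias of Domain Splitting, for a twice continuously differentiable regression function of one variable and a regular fixed design. A residual sum of squares is a weighted sum of squared second divided differences. This gives an exact formula for the bias, from which the rate $m^{-4}$ for $m$ subdomains and the constant $1/720$ for equidistant designs follow directly, with smaller remainders than in the original. For the rate we require the design density to be positive on the closed domain, and we show that the original assertion is false otherwise. The accompanying mean and variance formulas are proved under their original assumptions.

*Key words and phrases:* Bias, Cauchy–Binet formula, divided difference, piecewise linear fit, variance estimation.

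## 1. Introduction

Suppose that data follow the regression model

$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,$$

with fixed design points in an interval and a smooth function $g$. The Domain Splitting method of Müller and Zhao (1999) estimates the error variance by cutting the interval into $m$ pieces, fitting a line on each, and pooling the residuals. Its bias is governed by the average squared residual $B(m,n)$ that these fits would leave on noiseless data. Their main result, Theorem 1, describes the decline of $B(m,n)$ in $m$. Their Theorems 2 and 3 express the mean and variance of the estimator in terms of $B(m,n)$.

The original proof of Theorem 1, the only one we know of, replaces sums by integrals, expands $g$ in Legendre polynomials on each piece, and estimates the leading coefficient and the tail by a Taylor expansion. The passage to integrals produces a remainder $O(m/n)$, which is negligible against the main term only if $m=o(n^{1/5})$.

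The idea of the present proof is to work with the sums themselves. The residual sum of squares of $g$ about a line, divided by that of $x^2$, is a weighted average of squared second divided differences of $g$. It therefore equals $g^{(2)}(\xi)^2/4$ for some $\xi$. This reduces the theorem to the function $x^2$, with no approximation error.

The ingredients are classical. Representations of least squares fits as averages over subsets of the data go back to Jacobi (1841); see also Subrahmanyam (1972). Dereziński and Warmuth (2018) use Gram determinants to express the least squares loss, and Herbig, Herden and Seaton (2024) treat polynomial regression through Vandermonde determinants. The closest precedent for our mean value formula is the one for best $L_p$ approximation on an interval in Phillips (1970), which extends a result of Bernstein for the uniform norm. For the constant $1/720$ in $L_2$ approximation by lines, compare also Berjón, Gallego, Cuevas, Morán and García (2015). Our contribution is the application of these ideas to the discrete bias, and the proofs do not rely on any of these papers.

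Section 2 gives the setting and Section 3 the results, including a necessary correction to one hypothesis. Section 4 compares the two proofs. The theorems are proved in Appendix A, and two complements on nonequidistant designs in Appendix B.

## 2. The Domain Splitting Estimator

Let $D=[0,L]$. The assumptions are those of Müller and Zhao (1999), with their numbering.

**(M1)** $x_i=F^{-1}((i-1)/(n-1))$, where $F$ is the distribution function of a density $f$ with support $D$, and $F$ is three times continuously differentiable on $D$.

**(M2)** $f>0$ in the interior of $D$.

**(M3)** $g$ is twice continuously differentiable on $D$.

**(M4)** The errors are independent with mean zero. Their second, third and fourth moments are $\sigma^2(x_i)$, $\mu_3(x_i)$ and $\mu_4(x_i)$, for twice continuously differentiable functions $\sigma^2,\mu_3,\mu_4$ on $D$.

**(M5)** The errors are i.i.d., with $E\varepsilon_i^2=\sigma^2$, $E\varepsilon_i^3=0$ and $E\varepsilon_i^4=3\sigma^4$.

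We also refer to the condition

**(M2′)** $f>0$ on all of $D$.

Throughout, $1\le m\le n/3$. With $t_j=F^{-1}(j/m)$, the *subdomains* are $D_1=[t_0,t_1]$ and $D_j=(t_{j-1},t_j]$, $2\le j\le m$. Let $n_j$ be the number of design points in $D_j$. Then $N_j=n_1+\cdots+n_j=\lfloor j(n-1)/m\rfloor+1$, so that

$$|N_j-jn/m|<1,\qquad |n_j-n/m|<2. \tag{2.1}$$

Moreover $n_j\ge3$, since $(n-1)/m\ge3$ if $n>3m$, and $N_j=3j$ if $n=3m$.

The estimator and its *bias term* are

$$\hat\sigma_m^2=\frac1{n-2m}\sum_{j=1}^m\min_{\alpha,\beta}\sum_{x_i\in D_j}(y_i-\alpha-\beta x_i)^2,$$

$$B(m,n)=\frac1n\sum_{j=1}^m\min_{\alpha,\beta}\sum_{x_i\in D_j}(g(x_i)-\alpha-\beta x_i)^2. \tag{2.2}$$

## 3. Asymptotic Behavior

All $o$- and $O$-terms refer to $m\to\infty$ and are uniform in $n\ge3m$.

**Theorem 1.** *Assume* (M1)–(M3).

(a) *If* (M2′) *holds, then*

$$B(m,n)\le\frac{\max_D|g^{(2)}|^2}{4(\min_Df)^4}\,\frac1{m^4}. \tag{3.1}$$

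(b) *If the design is equidistant, $f\equiv c_0$, then*

$$B(m,n)=\frac1{720c_0^3m^4}\Big\{\int_Dg^{(2)}(x)^2dx+o(1)+O\Big(\frac mn\Big)\Big\}. \tag{3.2}$$

Müller and Zhao assert $B(m,n)=O(m^{-4}+m/n)$ in (a), and the remainder $o(m^{-4})+O(m/n)$ in (b). Thus the term $m/n$ is removed in (a) and reduced by the factor $m^{-4}$ in (b).

They state (a) under (M2) rather than (M2′). In that form it is false, for instance when $F(x)=g(x)=x^2$ on $[0,1]$. In fact it fails for every design that (M2′) excludes.

**Proposition 1.** *Assume* (M1) *and* (M2), *let $f$ vanish at an endpoint of $D$, and let $g(x)=x^2$. Then $B(m,n)\ge cm^{-3}$ for a constant $c>0$ depending only on $f$. In particular, $B(m,n)$ is not $O(m^{-4}+m/n)$ along $n=m^5$.*

Theorem 1(a) therefore covers exactly those designs for which the original assertion holds for all $g$ satisfying (M3). The other two theorems need no change in their assumptions.

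**Theorem 2.** *Assume* (M1)–(M4).

(a) *As $m\to\infty$,*

$$E(\hat\sigma_m^2)=\frac n{n-2m}B(m,n)+\Big\{1+O\Big(\frac1m\Big)\Big\}\int_D\sigma^2(x)f(x)dx.$$

(b) *If $\sigma^2(x)\equiv\sigma^2$, then for every $m$,*

$$E(\hat\sigma_m^2)=\frac n{n-2m}B(m,n)+\sigma^2.$$

**Theorem 3.** *Under* (M1)–(M5), *for every $m$,*

$$\mathrm{Var}(\hat\sigma_m^2)=\frac{2\sigma^2}{n-2m}\Big[\frac{2n}{n-2m}B(m,n)+\sigma^2\Big].$$

## 4. Discussion

The proof of Theorem 1 consists of one identity (Lemma 1), one sum of powers (Lemma 2), and one Riemann sum. It needs no auxiliary minimization problem in $L^2$, and hence no argument that the error of replacing sums by integrals is uniform in the fitted coefficients. It also needs no orthogonal series and no Taylor remainder. For equidistant designs every step is an equality up to the formula

$$B(m,n)=\frac{L^4}{720\,n(n-1)^4}\sum_{j=1}^mn_j(n_j^2-1)(n_j^2-4)\,g^{(2)}(\xi_j)^2,\qquad \xi_j\in D_j, \tag{4.1}$$

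which holds for all $m\le n/3$.

The term $O(m/n)$ in (3.2) cannot be dropped. For $n=3m$ and $g(x)=x^2$, (4.1) shows that the ratio of $B(m,n)$ to the leading term of (3.2) tends to $40/81$.

Müller and Zhao mention, without stating it, a version of Theorem 1(b) for nonequidistant designs. Under (M2′), such a version follows from the same identity and is given in Appendix B. We do not consider several predictors or a data-dependent choice of $m$.

## Appendix A. Auxiliary Results and Proofs

For points $z_1<\cdots<z_k$, $k\ge3$, write

$$R(g)=\min_{\alpha,\beta}\sum_{i=1}^k(g(z_i)-\alpha-\beta z_i)^2,$$

and let $Q$ be the value of $R(g)$ for $g(x)=x^2$. We use two textbook facts.

- *The Cauchy–Binet formula.* For a real $k\times d$ matrix $M$ with $k\ge d$, $\det(M^TM)$ is the sum of the squares of the $d\times d$ minors of $M$.
- *The mean value theorem for divided differences.* For $u<v<w$ and $g$ twice continuously differentiable on $[u,w]$, the divided difference
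$$g[u,v,w]=\frac{g(u)}{(u-v)(u-w)}+\frac{g(v)}{(v-u)(v-w)}+\frac{g(w)}{(w-u)(w-v)}$$
equals $g^{(2)}(\eta)/2$ for some $\eta\in(u,w)$. This is Rolle's theorem, applied twice to $g$ minus its interpolating parabola.

**Lemma 1.** *If $g$ is twice continuously differentiable on $[z_1,z_k]$, then $R(g)=Q\,g^{(2)}(\xi)^2/4$ for some $\xi\in[z_1,z_k]$.*

**Proof.** Let $X$ have rows $(1,z_i)$ and let $Z$ have rows $(1,z_i,g(z_i))$. Subtracting the fitted line from the last column of $Z$ leaves $\det(Z^TZ)$ unchanged and makes that column orthogonal to the other two. Hence $\det(Z^TZ)=R(g)\det(X^TX)$.

The $2\times2$ minors of $X$ are $z_q-z_p$, and the $3\times3$ minors of $Z$ are $(z_q-z_p)(z_r-z_p)(z_r-z_q)\,g[z_p,z_q,z_r]$. By the Cauchy–Binet formula,

$$R(g)=\sum_{p<q<r}w_{pqr}\,g[z_p,z_q,z_r]^2,\qquad w_{pqr}=\frac{(z_q-z_p)^2(z_r-z_p)^2(z_r-z_q)^2}{\sum_{a<b}(z_b-z_a)^2}. \tag{A.1}$$

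Taking $g(x)=x^2$ shows that the positive weights $w_{pqr}$ sum to $Q$. So $R(g)/Q$ is a weighted average of values of the continuous function $(g^{(2)})^2/4$ on $[z_1,z_k]$, and is therefore one of its values. ∎

**Lemma 2.** *If the $z_i$ are equidistant with spacing $\delta$, then $Q=\delta^4k(k^2-1)(k^2-4)/180$.*

**Proof.** Put $u_i=i-(k+1)/2$. Then $z_i^2$ differs from $\delta^2u_i^2$ by a linear function of $z_i$. By symmetry, the line fitted to the values $u_i^2$ is constant. Thus

$$\frac Q{\delta^4}=\sum u_i^4-\frac1k\Big(\sum u_i^2\Big)^2=\frac{k(k^2-1)(3k^2-7)}{240}-\frac{k(k^2-1)^2}{144}=\frac{k(k^2-1)(k^2-4)}{180}.\qquad∎$$

**Proof of Theorem 1.** Let $Q_j$ be the value of $Q$ for the design points in $D_j$. By (2.2) and Lemma 1,

$$B(m,n)=\frac1{4n}\sum_{j=1}^mQ_j\,g^{(2)}(\xi_j)^2,\qquad\xi_j\in D_j. \tag{A.2}$$

(a) Since $x^2-(x-t_j)^2$ is linear, $Q_j\le\sum_{x_i\in D_j}(x_i-t_j)^4\le n_j(t_j-t_{j-1})^4$. Also $t_j-t_{j-1}\le1/(m\min_Df)$ and $\sum n_j=n$. Inserting these in (A.2) gives (3.1).

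(b) Lemma 2 with $\delta=L/(n-1)$ turns (A.2) into (4.1). By (2.1), $n_j(n_j^2-1)(n_j^2-4)=(n/m)^5\{1+O(m/n)\}$, uniformly in $j$. Hence

$$B(m,n)=\frac{L^3}{720m^4}\Big\{\frac Lm\sum_{j=1}^mg^{(2)}(\xi_j)^2\Big\}\Big\{1+O\Big(\frac mn\Big)\Big\}.$$

The first expression in braces is a Riemann sum of mesh $L/m$ for $\int_Dg^{(2)}(x)^2dx$, and $L=1/c_0$. This proves (3.2). ∎

**Proof of Theorem 2.** As in the original paper, we start from the usual quadratic form. Let $A=(a_{il})$ be the orthogonal projection that maps $y=(y_i)$ to the vector of all residuals. It is block diagonal, and its $j$th block has trace $n_j-2$. Put $\nu=n-2m$ and $\rho=A(g(x_1),\ldots,g(x_n))^T$. Then $A\rho=\rho$, $\|\rho\|^2=nB(m,n)$, and

$$\nu\hat\sigma_m^2=\|Ay\|^2=nB(m,n)+2\sum_i\rho_i\varepsilon_i+\sum_ia_{ii}\varepsilon_i^2+2\sum_{i<l}a_{il}\varepsilon_i\varepsilon_l. \tag{A.3}$$

The $a_{ii}$ are nonnegative and sum to $\nu$. Let $H$ be the distribution function with mass $a_{ii}/\nu$ at $x_i$. Taking expectations in (A.3) gives

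$$E(\hat\sigma_m^2)=\frac n\nu B(m,n)+\int_D\sigma^2(x)\,dH(x),$$

which proves (b).

For (a), note that $H(t_j)=(N_j-2j)/\nu$ for $1\le j\le m$. By (2.1), $|H(t_j)-j/m|<1/\nu\le1/m$. Since $F(t_j)=j/m$ and both functions are monotone, $|H-F|\le2/m$ on $D$. Integration by parts yields

$$\Big|\int_D\sigma^2\,dH-\int_D\sigma^2\,dF\Big|\le\frac2m\int_D|(\sigma^2)'(x)|\,dx.$$

This proves (a) when $\int_D\sigma^2\,dF>0$. Otherwise $\sigma^2\equiv0$, and (b) applies. ∎

**Proof of Theorem 3.** Under (M5), the variables $\varepsilon_i$, $\varepsilon_i^2$ and $\varepsilon_i\varepsilon_l$ $(i<l)$ in (A.3) are pairwise uncorrelated, with variances $\sigma^2$, $2\sigma^4$ and $\sigma^4$. Since $\sum_{i,l}a_{il}^2=\mathrm{tr}(A^2)=\nu$,

$$\nu^2\,\mathrm{Var}(\hat\sigma_m^2)=4\sigma^2\|\rho\|^2+2\sigma^4\sum_{i,l}a_{il}^2=4\sigma^2nB(m,n)+2\sigma^4\nu.\qquad∎$$

## Appendix B. Nonequidistant Designs

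Nothing in this appendix is needed for Theorems 1–3.

**Proof of Proposition 1.** Let $K=\max_D|f'|>0$ and suppose that $f(0)=0$. Integrating $(f^2)'\le2Kf$ gives $f^2\le2KF\le2K/m$ on $D_1$. If instead $f(L)=0$, then $f^2\le2K(1-F)\le2K/m$ on $D_m$. In either case, consecutive design points $z_1<\cdots<z_k$ of that subdomain are at least $\delta=(m/(2K))^{1/2}/n$ apart.

Let $d=\lfloor k/3\rfloor\ge1$, and consider the disjoint triples $(z_l,z_{l+d},z_{l+2d})$, $1\le l\le d$. Any function $e(x)=x^2-\alpha-\beta x$ has divided difference $1$ on each triple, and the three denominators in this divided difference are at least $(d\delta)^2$ in absolute value. So $|e|\ge(d\delta)^2/3$ at some point of each triple.

By (2.1), $n/m<k+2\le7d$. Therefore

$$B(m,n)\ge\frac{d\,(d\delta)^4}{9n}\ge\frac1{36\cdot7^5K^2m^3}.$$

Along $n=m^5$, on the other hand, $m^{-4}+m/n=2m^{-4}$. ∎

**Proposition 2.** *Under* (M1), (M2′) *and* (M3),

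$$B(m,n)=\frac1{720m^4}\Big\{\int_D\frac{g^{(2)}(x)^2}{f(x)^3}dx+o(1)+O\Big(\frac mn\Big)\Big\}.$$

**Proof.** Take $\xi_j$ from (A.2) and put $\delta_j=1/\{(n-1)f(\xi_j)\}$. The subdomains have length $O(1/m)$, and $f$ is positive and uniformly continuous. The mean value theorem for $F$ therefore gives $x_q-x_p=(q-p)\delta_j\{1+o(1)\}$, uniformly in $j$ and in $x_p,x_q\in D_j$.

By (A.1), each weight, and hence their sum $Q_j$, is $1+o(1)$ times its value for equidistant points with spacing $\delta_j$. Lemma 2, (2.1) and (A.2) now give

$$B(m,n)=\frac1{720m^4}\Big\{\frac1m\sum_{j=1}^m\frac{g^{(2)}(\xi_j)^2}{f(\xi_j)^4}\Big\}\Big\{1+o(1)+O\Big(\frac mn\Big)\Big\}.$$

Each $D_j$ has $F$-measure $1/m$, so the first expression in braces tends to $\int_D(g^{(2)})^2f^{-4}\,dF=\int_D(g^{(2)})^2f^{-3}\,dx$. ∎
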